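# Selection among Minimal Curb Sets: A General Formula and an Anything-Goes Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which minimal curb set is stochastically stable in Blume's [1994] learning dynamic when mistakes vanish and populations of equal size then grow. For almost every finite game, with large samples and nearly exact best replies, the transition costs are the values of finitely many optimization problems. With two players and exhaustive minimal curb sets they reduce to a shortest-path formula. The main result is that in general selection can depend on payoffs in an arbitrary way. There are fixed strategy sets for two players, and a fixed subsidy schedule, with the following property. For any two disjoint closed sets of subsidy rates in [0,1], some game selects one strict equilibrium on the first set and another on the second, and has no other minimal curb set. This survives all small payoff perturbations. It also holds without sampling, under uniform mutations, and under logit choice. Hence every selection criterion given by finitely many polynomial inequalities is wrong on an open set of games of that size.

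## 1 Introduction

This paper studies how far the long-run outcome of noisy learning can be read off the payoffs of a game. In symmetric 2×2 coordination games, Kandori, Mailath and Rob [1993] and Young [1993] found that one inequality, risk dominance, decides the matter. Much later work has sought a counterpart for larger games. Kandori and Rob [1995] treat pure coordination and supermodular games. Ellison [2000] and Peski [2010] give sufficient conditions. Sandholm and Staudigl [2016] express large-population transition costs as control problems, and they and Hwang and Rey-Bellet [2017] solve such problems for classes of coordination games.

The dynamic of Blume [1994] is a promising place to look for a general criterion. Some agents best respond to actual play, which includes mistakes. Others respond to a sample of intended play, and the rest are inactive. Because of sampling, the recurrent classes of the mistake-free process correspond exactly to the minimal curb sets of Basu and Weibull [1991]. Hurkens [1995] and Young [1998] obtain convergence to these sets in models with memory. Blume finds a one-line selection criterion for two-player games with two minimal curb sets that together contain all strategies. He also raises the problem of when the stable sets of a dynamic have a simple description in terms of the game.

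I prove two results. Both concern the limit in which noise vanishes first and populations of equal size then grow.

The first gives the transition costs of Blume's dynamic for almost every finite game, under his assumptions on samples and tolerances. It allows any number of players and of minimal curb sets. The formula is finite for each game. With two players and exhaustive minimal curb sets, its length is bounded by the size of the game. In general the bound depends on the payoffs.

The second and main result shows that no formula of bounded length exists. Give one of two players a subsidy schedule with rates θ ∈ [0,1]^d, and prescribe any two disjoint closed sets of rates. I construct a game whose only minimal curb sets are two strict equilibria, the first selected on one set and the second on the other. The number of strategies and the schedule depend only on d, however intricate the two sets are. The conclusion holds on a full neighborhood of each game, so genericity assumptions do not remove it. The same games work for Blume's dynamic with or without sampling, and for the two-population mutation and logit models. Thus no criterion built from finitely many polynomial inequalities predicts selection in almost all games of this size.

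The idea is that a moderate number of mistakes starts a long cycle of best replies. Agents left behind on the cycle record numbers, and payoffs restrict each record in terms of the preceding one. The population reaches the second equilibrium cheaply when the recorded total can be made to grow, and not when it must shrink. Which case obtains can depend arbitrarily on θ. Blume's distinction between intended and actual play keeps samplers from taking a shortcut: each step requires a few mistakes, and samplers never see mistakes.

Earlier indeterminacy results vary the model or the strategy set. Bergin and Lipman [1996] obtain any outcome by varying mutation rates. Myatt and Wallace [2000] and Kim and Wong [2010] reverse selection by adding dominated strategies, and I borrow the use of such strategies as a trigger. Here the noise and the strategy sets are fixed. Andrade, Frongillo and Piliouras [2021, 2023] embed complex dynamics and computation in replicator equations. Hirota [2026] uses a cyclic clock of strategies to obtain noncomputable basin probabilities for those equations. These papers concern deterministic orbits rather than stochastic stability.

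Section 2 fixes notation and Section 3 describes the dynamics. Section 4 derives the formula. Section 5 constructs the games and proves the main result. Section 6 concludes.

## 2 The Setup

A finite game has players p ∈ P with pure strategy sets $S_p$. Each player is represented by a population of N agents. For a product set Θ of strategies, Δ(Θ) is the set of mixed profiles supported on Θ. Let $BR_p(\Theta)$ be the set of pure best replies of p to profiles in Δ(Θ), and let $BR(\Theta)=\times_p BR_p(\Theta)$. Unions of product sets and profiles are taken player by player.

A nonempty product set H is *curb* if BR(H) ⊆ H. A nonempty intersection of curb sets is curb. Hence a curb set that meets a minimal curb set contains it. The smallest curb set containing Θ is written [Θ], and is obtained by iterating Θ ↦ Θ ∪ BR(Θ). If Q is a minimal curb set then BR(Q) = Q, because BR(Q) is itself curb. The minimal curb sets are *exhaustive* if every strategy appears in one of them.

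The *loss* of a strategy at a belief is the amount by which its payoff falls short of the best payoff. A game is *tie-free* if best replies are unique at every mixed profile with rational probabilities. The other games lie in countably many hyperplanes, so almost every game is tie-free. The distance between mixed profiles is

$$D(\sigma,\tilde\sigma)=\tfrac12\sum_{p}\|\sigma_p-\tilde\sigma_p\|_1 .$$

## 3 Dynamics

Under *Blume's rule*, a state lists the intended strategy of every agent. In each period each agent plays her intended strategy, except that with probability η she draws a strategy from a distribution with full support. Then, independently across agents, one of three things happens.

- With probability λ₁ she adopts a best reply to the actual play of the other populations.
- With probability λ₂ she samples, with replacement, from their intended strategies, and adopts a strategy whose loss at the sample frequencies is at most ε.
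- With probability λ₃ = 1 − λ₁ − λ₂ she is inactive.

Every eligible strategy is chosen with positive probability. I assume λ₁, λ₃ > 0 throughout.

Call the parameters *regular* if λ₂ > 0 and the following holds.

**(S)** At a state with support Θ, the strategies that a sampler in population p can adopt are exactly those in $BR_p(\Theta)$.

Condition (S) holds when ε > 0 is small and samples are then large. Indeed, strategies outside $BR_p(\Theta)$ have losses bounded away from zero on Δ(Θ), and samples approximate every point of Δ(Θ). With regular parameters and large N, the recurrent classes at η = 0 are the sets of all states supported on a single minimal curb set (Blume [1994], Corollary 2).

A state is *stochastically stable* if its stationary probability has a positive limit as η → 0. The *resistance* of a path is the order in η of its probability. Under Blume's rule this is the least number of mistakes the path requires. The resistance from one recurrent class of the mistake-free process to another is the least resistance of a path between them. The *potential* of a class is the least total resistance of a spanning tree on the classes, directed toward that class.

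Young's [1993] theorem says that the stochastically stable states are those in the classes of least potential. As Blume notes, it applies when the perturbed chain has transient states, provided it has a single recurrent class. This is so under his rule, since simultaneous mistakes can lead from every state to one fixed state.

### 3.1 Loss-Based Rules

The main result also covers models in which noise changes an agent's strategy until she next revises. Under a *loss-based rule*, either agents revise independently with a probability in (0,1), or one agent is drawn at random to revise. A revising agent observes the current strategy distribution of the other populations. She chooses a strategy with loss ℓ with probability $\eta^{\Upsilon(\ell)}$, times a factor that has a positive limit as η → 0. Here Υ(0) = 0, and Υ is positive, continuous and nondecreasing on (0,∞).

Uniform mutations correspond to Υ(ℓ) = 1 for ℓ > 0. The logit rule of L. Blume [1993] corresponds to Υ(ℓ) = ℓ. The resistance of a path is the least sum of Υ(ℓ) over revisions that produce it, and Young's theorem applies.

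## 4 Selection

In this section the game is tie-free and has at least two minimal curb sets. Agents follow Blume's rule with regular parameters. Write $R_N(Q,Q')$ for the resistance between the classes of distinct minimal curb sets Q and Q′.

One inactive agent suffices to keep a strategy in the support. Once the support is a curb set H, any number of agents can move to BR(H) at no cost. Raising the share of any other strategy takes mistakes, even if that strategy is already present. This suggests the following definition.

A *route* from Q to Q′ is a sequence $(\sigma^j,\tilde\sigma^j,s^j)_{j=1}^k$ of intended mixed profiles, actual mixed profiles and pure profiles. With $H_0=Q$ and $H_j=[H_{j-1}\cup s^j]$, it must satisfy:

**(R1)** Each $s^j_p$ is the unique best reply to $\tilde\sigma^j$, and $s^j\notin BR(H_{j-1})$.

**(R2)** $\sigma^1\in\Delta(Q)$, and for j < k, $\sigma^{j+1}_p(s)\le\sigma^j_p(s)$ whenever $s\notin BR_p(H_j)\cup\{s^j_p\}$.

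**(R3)** $Q'\subseteq H_k$.

Define

$$r(Q,Q')=\inf_{\text{routes}}\ \sum_{j=1}^k D(\sigma^j,\tilde\sigma^j).$$

Consider curb sets H, players p and strategies $s\notin BR_p(H)$. Let $\beta_*$ be the least distance, over all of these, between Δ(H) and the profiles to which s is a best reply. The two sets are compact and disjoint, so $\beta_*>0$.

**Lemma 1** *The infimum may be restricted to routes of length at most $|P|/\beta_*$.*

**Proof:** By (R2), $\sigma^j\in\Delta(H_{j-1})$. So by (R1) every step costs at least $\beta_*$. Taking $\tilde\sigma^1$ to be a pure profile in Q′ gives $s^1\in Q'$, and hence a one-step route of cost at most |P|. □

Thus r is a minimum over finitely many sequences $(s^j)$. With two players, each sequence leaves a linear program, some of whose inequalities are strict.

**Lemma 2** *$R_N(Q,Q')/N\to r(Q,Q')$ as N → ∞.*

**Proof:** Take a path from the class of Q to that of Q′. Start with H = Q and go through the periods in order. In each period the profile s of best replies to actual play is unique. If s ∉ BR(H), record the intended profile, the actual profile and s, and replace H by [H ∪ s].

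By (S) and induction, intended play stays supported on H. Every adopted strategy lies in BR(H) or belongs to the profile recorded in that period. This gives (R1) and (R2). At the end H meets Q′, which gives (R3). Each recorded period contains at least $N\,D(\sigma^j,\tilde\sigma^j)$ mistakes. Hence $R_N\ge Nr$.

Conversely, fix a route. In population p reserve one *witness* for each strategy in $S_p$. A witness plays in Q until her own strategy becomes available, then adopts it and keeps it. The witnesses of Q start on their own strategies.

At stage j, put $\lfloor (N-|S_p|)\sigma_p^j(s)\rfloor$ of the other agents on each $s\notin Q_p$. Spread the rest over $Q_p$, so that the state is within O(1/N) of $\sigma^j$. By (R2), and since $Q\subseteq BR(H_j)$, these counts rise between stages j and j+1 only on $BR(H_j)\cup s^j$.

At stage j, $N\,D(\sigma^j,\tilde\sigma^j)+O(1)$ mistakes bring actual play within O(1/N) of $\tilde\sigma^j$. For large N the best replies are then $s^j$. Let the witnesses of $s^j$, and the other agents bound for $s^j$, adopt these strategies. By repeated use of (S), the witnesses then cover $H_j$ at no cost. After that the remaining agents can make their moves to $BR(H_j)$ by sampling.

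After the last stage, everybody can move to $Q'=BR(Q')\subseteq BR(H_k)$. So $\limsup R_N/N$ is at most the cost of the route. □

Let Γ(Q) be the least total r-weight of a spanning tree on the minimal curb sets, directed toward Q. There are finitely many trees, so Lemma 2 and Young's theorem give the first result.

**Proposition 1** *Consider a tie-free finite game under Blume's rule with regular parameters. For all large N, every stochastically stable state is supported on a minimal curb set that minimizes Γ. If the minimizer is unique, the stochastically stable states are exactly those supported on it.*

The formula simplifies under Blume's exhaustiveness assumption. For two players and $s\in S_p$, let

$$\beta(s,H)=\inf\{\sigma_{-p}(S_{-p}\setminus H_{-p}) : s\text{ is the unique best reply to }\sigma_{-p}\}.$$

**Corollary 1** *Suppose also that there are two players and q exhaustive minimal curb sets. Then*

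$$r(Q,Q')=\min\sum_{j=1}^k\beta(s_j,H_{j-1}).$$

*The minimum is over k < q and single strategies $s_j$ outside $H_{j-1}$, where $H_0=Q$, $H_j=[H_{j-1}\cup s_j]$ and $Q'\subseteq H_k$.*

**Proof:** Let a strategy s appear in a curb set H and in a minimal curb set Q″. The opponent's best reply to s appears in both, so Q″ ⊆ H. Thus every curb set is a union of minimal ones and satisfies BR(H) = H. Each step therefore adds a minimal curb set, and (R2) says only that $\sigma^j\in\Delta(H_{j-1})$.

A step that introduces $s\in S_p$ costs at least β(s,H) in the opposing population. This bound can be approached while population p plays a pure strategy of $H_p$ without mistakes. A step that introduces a strategy for each player can be replaced by at most two single steps at no greater cost, because β(s,H) falls as H grows. □

For q = 2 this is the threshold of Blume's Proposition 5, stated for unique best replies. For any q it is a semialgebraic expression in the payoffs, with length bounded by the size of the game. The next section shows that nothing of this kind holds without exhaustiveness, even for q = 2.

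## 5 Examples

Call a function *piecewise linear* if it is built from affine functions by finitely many linear combinations, maxima and minima. Every such function is a difference of two finite maxima of affine functions. This follows by induction from

$$\max(F-G,\ F'-G')=\max(F+G',\ F'+G)-(G+G').$$

Fix d ≥ 1 and put m = d + 3.

### 5.1 A Reward Function

Let π(z,z′) be a reward for passing from z to z′ in $[0,1]^m$. The *mean* of a cycle $z^0,\dots,z^k=z^0$ is the average of $\pi(z^j,z^{j+1})$ over its k steps.

The next lemma makes the sign of the best mean an arbitrary function of θ. It uses two familiar devices. One is storing data in the digits of a number (see Koiran, Cosnard and Garzon [1994]). The other is bounding cycle means by a potential (see Jenkinson [2019]).

**Lemma 3** *There is a piecewise linear function π(z,z′;θ,a), with $\theta\in[0,1]^d$ and $a\in[0,1]^{d+3}$, that has the following property. For any disjoint nonempty closed sets $K_A,K_B\subseteq[0,1]^d$ there are a, φ > 0 and L such that:*

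*(a) if $\theta\in K_A$, every cycle has mean at most −φ;*

*(b) if $\theta\in K_B$, some cycle of length L+1 has mean at least φ.*

**Proof:** Write z = (α,u,b,γ) with $u\in[0,1]^d$. Write a = (u°,b°,ρ,φ) and z° = (0,u°,b°,1). Define a map f on the first d+2 coordinates by

$$\begin{aligned}
\alpha'&=\min\big\{1,\ \max\{2\alpha,\ \min\{\rho-\|u-\theta\|_\infty,\ b-\tfrac12\}\}\big\},\\
u_i'&=\min\{2u_i,\ 2-2u_i\},\\
b'&=\max\{\min\{3b,\ 2-3b\},\ 3b-2\}.
\end{aligned}$$

It maps the unit cube into itself and is 3-Lipschitz in the maximum norm. Put g(z) = (f(α,u,b), γ/3) and

$$\pi(z,z')=\max\big\{-\|z'-g(z)\|_1,\ \ \alpha+\gamma-1-\|z'-z^\circ\|_1\big\}-\varphi .$$

Let 2ρ be the distance between $K_A$ and $K_B$ in the maximum norm. Choose $\theta^0,\dots,\theta^n\in K_B$ so that every point of $K_B$ is within ρ/2 of one of them. Choose k with $2^{-k}\le\rho/4$.

The k-th iterate of the map for $u_i$ takes each dyadic interval of length $2^{-k}$ onto [0,1]. Working backward from j = n, choose u° whose iterate at time jk is within ρ/4 of $\theta^j$ for every j.

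Let $b^\circ=\sum_{j=0}^n 2\cdot3^{-(jk+1)}$. The map for b shifts ternary expansions with digits 0 and 2. So the iterates of b° are at least 2/3 at times 0,k,…,nk, and at most 1/3 at all other times.

Let $\theta\in K_B$. At one of the times jk, the innermost minimum in α′ is at least ρ/4 along the orbit of z°. Afterwards α at least doubles until it reaches 1. Thus α = 1 at a time L that can be chosen independently of θ and φ. The cycle $z^\circ,g(z^\circ),\dots,g^L(z^\circ),z^\circ$ has total reward at least $3^{-L}-(L+1)\varphi$. Setting $\varphi=3^{-L}/(2L+2)$ proves (b).

Let $\theta\in K_A$. The innermost minimum is now always negative along the orbit of z°, so α stays at zero. Let $\alpha_t(z)$ be the first coordinate of $g^t(z)$, and define

$$\Psi(z)=\gamma\,\sup_{t\ge0}3^{-t}\alpha_t(z).$$

Since f is 3-Lipschitz, Ψ is 1-Lipschitz for $\|\cdot\|_1$. Moreover Ψ(g(z)) ≤ Ψ(z), Ψ(z°) = 0, and α+γ−1 ≤ αγ ≤ Ψ(z). Each term of the maximum defining π is therefore at most Ψ(z) − Ψ(z′). Summing around a cycle proves (a). □

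### 5.2 The Games

There are two players, row and column. Each strategy has a *role*, and a player's payoff depends on the opponent's strategy only through its role. The roles are A, B, Z and the *working roles*

$$U_0,\dots,U_m,\ U_*,\ W_0,\dots,W_m,\ W_*,$$

which are arranged on a circle in this order. Write x and y for the role distributions of the row and column populations. The vectors $x_U=(x_{U_0},\dots,x_{U_m})$ and $x_W=(x_{W_0},\dots,x_{W_m})$ are the two *blocks*. The sum of the entries of a block ξ is written |ξ|.

Let c = 1/1000. A block ξ encodes the point $z(\xi)=(\min\{1,m\xi_i/c\})_{i=1}^m$, which leaves $\xi_0$ free. Put

$$\hat\pi(\xi,\xi')=\kappa\,\pi(z(\xi),z(\xi')).$$

Choose κ > 0 so small that, for all θ and a, $|\hat\pi|\le c$ and $\hat\pi$ is 1-Lipschitz in ξ for $\|\cdot\|_1$.

Incentives are described by *arrows* from a source role of the opponent to a target role of the player. Each arrow carries a list of *tests*, and its *score* is their minimum. The tests involve one more parameter, ζ ∈ (0, c/10].

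The row player has an arrow B → B with the test $y_B-3/4$. For each working role v she has an arrow v → v with the tests $y_v-3/4$ and $y_Z-\zeta$.

The column player has an arrow B → B with the test $x_B-1+11c$. His other arrows are in the table below. Each of them, with source v, carries the tests $x_v-3/4$ and $x_Z-\zeta$. If v is a working role, it also carries the test $c-x_Z$.

| Arrow | Further test |
|---|---|
| $A\to U_0$ (start) | $x_Z-8c$ |
| $U_0\to B$ (exit) | $\lvert x_W\rvert-80c$ |
| $U_0\to U_1$ | $82c-\lvert x_W\rvert$ |
| $U_1\to U_2,\ \dots,\ U_m\to U_*$ | none |
| $U_*\to W_0$ | $\max\{10c,\ \lvert x_W\rvert+\hat\pi(x_W,x_U)\}-\lvert x_U\rvert$ |

The last four lines are repeated with U and W interchanged.

An arrow is *open* if its score exceeds −ζ, and *wide open* if its score is at least ζ. At a belief with no weight on Z, only B → B can be open. Call a strategy *good* at a belief if its loss is less than ζ.

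**Lemma 4** *There are games G(θ,a,ζ), on strategy sets depending only on d, in which θ enters only through a fixed subsidy $\sum_i\theta_i\nu_i(s)$ on the column player's strategy s. For each player and belief:*

*(i) a good strategy has role A, or its role is the target of an open arrow;*

*(ii) if some arrow is wide open, no good strategy has role A;*

*(iii) against role A alone, the only good strategy is a fixed strategy $A^*$ of role A, and likewise for B and $B^*$;*

*(iv) some strategy of role Z has loss exactly ζ.*

**Proof:** Consider the column player. The row player is treated in the same way, and her scores do not involve θ.

Put $F_A=0$. For v ≠ A,Z, let $F_v$ be the largest score of an arrow with target v. As a function of (x,θ,a,ζ), write $F_v=F_v^+-F_v^-$, where both terms are finite maxima of affine functions. Put $\Phi=\sum_vF_v^-$. Then each $F_v+\Phi$ is a finite maximum of affine functions.

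For each of these affine functions, create an *ordinary* strategy of role v. Its payoff against an opposing role is the value of the function at the corresponding vertex of the simplex. The best ordinary strategy of role v then earns $F_v+\Phi$ against x. Since the functions are affine, θ enters as claimed.

Let M bound the absolute values of these payoffs over all parameters. Add a strategy $A^*$ of role A that earns M+1 against role A and −3(M+1)/c against other roles. Add $B^*$ in the same way. Finally, give every strategy created so far a *twin* of role Z that earns ζ less.

Parts (iii) and (iv) are immediate, and twins are never good. The strategy $A^*$ has loss at least 1 unless $x_A\ge1-c$, and in that case no arrow is open. The strategy $B^*$ has loss at least 1 unless $x_B\ge1-c$, and in that case B → B is open. An ordinary strategy of role v has loss at least $\max_{v'}F_{v'}-F_v$. Since $F_A=0$, this gives (i) and (ii). □

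### 5.3 Transition Costs

Fix $K_A$ and $K_B$, and take a, φ and L from Lemma 3. Put

$$\bar J=(L+1)\lceil 2/(\kappa\varphi)\rceil+1,\qquad \Lambda=2(m+2)(\bar J+1),\qquad \zeta=\min\Big\{\frac{\kappa\varphi}{4},\frac{c}{10\Lambda}\Big\}.$$

Write G(θ) = G(θ,a,ζ). The game actually played is any G′ whose payoffs are within δ ≤ ζ/4 of those of G(θ). Its payoffs need not respect roles. Under Blume's rule assume ε ≤ ζ/4. The sample size and λ₂ ≥ 0 are arbitrary.

The words "good" and "open" always refer to G(θ). Losses in the two games differ by at most 2δ. So every best reply or ε-best reply in G′ is good.

An *adoption* will mean the choice of a strategy that is good at the belief the agent uses. An *error* is a mistake in play under Blume's rule, or the choice of a strategy that is not good under a loss-based rule. Role Z is never adopted.

In a *move*, a chosen group of agents in one population adopts a best reply while all others keep their strategies. Moves have no resistance beyond that of any accompanying errors. If agents revise one at a time, the group can move in succession, since payoffs do not depend on one's own population.

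Let $E_A$ and $E_B$ be the states in which everybody uses $A^*$ and $B^*$, respectively.

**Lemma 5** *The only minimal curb sets of G′ are the strict equilibria $(A^*,A^*)$ and $(B^*,B^*)$. At η = 0 the only recurrent classes are $\{E_A\}$ and $\{E_B\}$.*

**Proof:** By (iii), both profiles are strict equilibria and both states are absorbing.

From any state, let all column agents move to a best reply. Then $y_Z=0$, so the row player's best replies have role A or B. Let all row agents move to one of them. By (iii), two more moves lead to $E_A$ or $E_B$.

If these four moves start in a curb set, they stay in it. So every curb set contains one of the two equilibria. □

**Lemma 6** *Every path from $E_B$ to $E_A$ has at least 10cN errors. For large N, some such path has at most 12cN errors, all of them choices of a twin as in (iv).*

**Proof:** Consider a path with fewer than 10cN errors. As long as all adoptions have had role B, every belief puts weight at least 1−10c on B. Then B → B is wide open and no other arrow is open, so the next adoptions have role B too. The path cannot reach $E_A$.

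If instead ⌈11.5cN⌉ row agents err to Z, no column arrow is open. All column agents can then move to role A, and two more moves lead to $E_A$. □

The opposite transition depends on θ.

**Lemma 7** *If $\theta\in K_B$ and N is large, some path from $E_A$ to $E_B$ has at most 9cN errors, all of them choices of a twin as in (iv).*

**Proof:** Repeat the cycle of Lemma 3(b) to obtain a periodic sequence $z^1,z^2,\dots$, and set

$$w_1=5c,\qquad w_{j+1}=w_j+\kappa\pi(z^j,z^{j+1})-\kappa\varphi/2 .$$

The increments over one period sum to at least κφ/2. Start the cycle where their partial sums are smallest, so that $w_j\ge5c$ for all j. Let J be the first index with $w_J\ge83c$. Then $J\le\bar J$ and $w_J\le84c$.

Define blocks $\xi^j$ by $\xi^j_i=cz^j_i/m$ for i ≥ 1 and $|\xi^j|=w_j$. Their entries are nonnegative and $z(\xi^j)=z^j$.

Begin with ⌈8.5cN⌉ row agents erring to Z. This makes the start arrow wide open. At each later move, have exactly ⌈2ζN⌉ agents of the opposing population play Z. Under Blume's rule these are fresh mistakes, made by agents on that population's most common role. Under a loss-based rule, ⌈2ζN⌉ agents of each population err at the outset and stay on Z.

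Now go around the circle from $U_0$. At each role the column population moves first and the row population follows. On the j-th passage through a block, the row population leaves $\lfloor N\xi^j_i\rfloor$ agents on role i of that block. They stay there until the next passage through the same block begins. All other agents not held on Z move along. Thus the current role always has a share above 4/5.

At every row move, the required arrow is wide open and is the only open one. At every column move, the common tests are at least ζ. At $U_*$ or $W_*$ the further test is at least 5c on the first passage through a block. On later passages it is at least κφ/2 − O(1/N) ≥ ζ. At $U_0$ or $W_0$, one of the two further tests is at least c.

By (i) and (ii), each column best reply therefore has either the next working role or role B. After passage J, the arrow that continues the circle from $U_0$ or $W_0$ has score at most −c + O(1/N), and is closed. So a best reply of role B is available by then at the latest. As soon as one is available, let all column agents adopt it. Two more moves, without errors, lead to $E_B$.

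At most Λ moves required agents on Z. For large N the number of errors is at most

$$\lceil 8.5cN\rceil+\Lambda\lceil2\zeta N\rceil\le9cN. \qquad\square$$

The lower bound must cover all paths. This includes paths on which both populations move at once, agents revise in arbitrary groups, and errors are spread over any number of periods.

**Lemma 8** *If $\theta\in K_A$, every path from $E_A$ to $E_B$ has at least 13cN errors.*

**Proof:** Suppose some path has fewer. Let $x^t,y^t$ be the role distributions actually played in period t. Add a period 0 at $E_A$ in which nothing happens. Let e[s,t] be the number of errors in periods s through t, divided by N.

If row agents adopt no role of a set X in periods s through t−1, then

$$\sum_{v\in X}(x^t_v-x^s_v)^+\le e[s,t].\tag{1}$$

Indeed, an agent who plays v ∈ X at t but not at s must have erred in one of the periods s through t. The same inequality holds for y.

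*Step 1: adoptions require signals.* Let T be the first period in which an exit arrow is open at $x^t$. Under Blume's rule, samples contain no Z, so only B → B can be open at a sample. Until B is first adopted, samples contain no B either. Under every rule, the actual shares of B are until then below 13c. So the first adoption of B must come through an exit arrow at actual play. Since the path reaches $E_B$, T is finite. From now on consider only periods up to T.

Say that a population *signals* v in period t if an arrow of the other player with source v is open at its actual play. This requires a share above 2/3 on v. So a population gives at most one signal per period, and B is never signaled.

By (i), a row agent adopts a working role v only while the column population signals v. A column agent adopts v only while the row population signals the source of an arrow to v. Also, (1) gives:

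(∗) If a population signals a working role v at t, and signaled something else at s < t, then some of its agents adopted v in [s,t). The same holds with s = 0.

*Step 2: the order of signals.* Let $v_0=U_0,v_1,v_2,\dots$ run around the circle, and put $v_{-1}=A$. A *change* is a signal that differs from the same population's previous signal. A first signal counts as a change. I claim that changes occur in distinct periods and in the order

$$\text{row }A,\quad\text{column }v_0,\quad\text{row }v_0,\quad\text{column }v_1,\quad\text{row }v_1,\quad\dots$$

A signal of a working role needs an earlier signal. So the first change is row A, and it occurs alone.

The row population cannot signal A again after it has signaled a working role. Otherwise $x_Z$ would rise above 8c−ζ, fall below c+ζ, and rise above 8c−ζ again. By (1), this takes more than (15c−3ζ)N > 13cN errors.

Suppose the claim holds so far and the last change was row $v_k$. The next period with a change cannot contain a row change. By (∗), that would require the column population to have given a new signal first. So it contains only a column change, say to v. By (∗), v was adopted since the previous column change, or since period 0 if k = −1. In that interval the row population signaled only $v_k$ and, if k ≥ 0, $v_{k-1}$. As $v\ne v_k$, it follows that $v=v_{k+1}$.

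Suppose instead that the last change was column $v_{k+1}$. Until the next change, the row population signals only $v_k$. So column agents adopt no working role other than $v_{k+1}$, and (∗) rules out a column change. The next change is thus a row change, to a working role adopted since the previous row change. In that interval the column population signaled no roles other than $v_k$ and $v_{k+1}$. The new signal is therefore $v_{k+1}$. This proves the claim.

*Step 3: the blocks cannot grow.* Put $t_0=0$. Let $t_1<\dots<t_J$ be the row changes to $U_*$ or $W_*$, and put $t_{J+1}=T$. At T the row population signals $U_0$ or $W_0$, so $t_J<T$.

Let $X_j$ be the block W for even j and the block U for odd j. Let $\xi^j$ be its vector of row shares at $t_j$, and $\omega^j$ its vector at $t_{j+1}$. In particular $\xi^0=0$.

By Step 2, the column population signals no role of $X_j$ during $[t_j,t_{j+1})$. With $e_j=e[t_j,t_{j+1}]$, inequality (1) gives

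$$\sum_i(\omega^j_i-\xi^j_i)^+\le e_j .$$

Each period is counted in at most two of the $e_j$, so $\sum_je_j\le26c$. The Lipschitz property of $\hat\pi$ yields, for every ξ′,

$$|\omega^j|+\hat\pi(\omega^j,\xi')\le|\xi^j|+\hat\pi(\xi^j,\xi')+2e_j .$$

For j < J, the arrow out of $U_*$ or $W_*$ is open at $t_{j+1}$. Hence

$$|\xi^{j+1}|\le\max\{10c,\ |\xi^j|+\hat\pi(\xi^j,\xi^{j+1})+2e_j\}+\zeta.\tag{2}$$

Let i ≤ J be the last index with $|\xi^i|\le11c$. For i ≤ j < J, the maximum in (2) is attained by its second term.

Close $\xi^i,\dots,\xi^J$ into a cycle. By Lemma 3(a), its mean under $\hat\pi$ is at most −κφ ≤ −ζ. Removing the closing step, and using $|\hat\pi|\le c$, gives

$$\sum_{j=i}^{J-1}\big(\hat\pi(\xi^j,\xi^{j+1})+\zeta\big)\le c .$$

Summing (2), we obtain

$$|\omega^J|\le|\xi^J|+e_J\le11c+c+2\cdot26c=64c .$$

But by Step 2, $X_J$ is the block tested by the exit arrow that is open at T. So $|\omega^J|>80c-\zeta$, a contradiction. □

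### 5.4 Anything Goes

The main result now follows by comparing the two directions.

**Proposition 2** *For every d ≥ 1 there are finite strategy sets $S_1,S_2$, with distinguished strategies $A^*,B^*$, and functions $\nu_1,\dots,\nu_d:S_2\to\mathbb R$ with the following property.*

*Let $K_A,K_B$ be any disjoint nonempty closed subsets of $[0,1]^d$. There is a game G on $S_1\times S_2$ for which the statements below hold, where G(θ) adds the subsidy $\sum_i\theta_i\nu_i(s_2)$ to player 2's payoff.*

*Fix either a loss-based rule, or Blume's rule with λ₁,λ₃ > 0, λ₂ ≥ 0 and any sample size. There is δ > 0 such that, for every $\theta\in[0,1]^d$, every game within δ of G(θ), and every tolerance ε ≤ δ:*

1. *The only minimal curb sets are the strict equilibria $(A^*,A^*)$ and $(B^*,B^*)$. Without noise, play converges almost surely to one of them.*
2. *If $\theta\in K_A$, then $E_A$ is the only stochastically stable state for all large N.*
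3. *If $\theta\in K_B$, then $E_B$ is the only stochastically stable state for all large N.*

**Proof:** Take the games of Section 5.3. Part 1 is Lemma 5.

Under Blume's rule take δ = ζ/4. Resistance is then the number of errors. Under a loss-based rule, every error has resistance at least Υ(ζ−2δ). The errors used in Lemmas 6 and 7 have resistance at most Υ(ζ+2δ). Take δ ≤ ζ/4 so small that the second number is at most 1.05 times the first, and measure resistance in units of the first.

In both cases, for large N, the resistance from $E_B$ to $E_A$ lies between 10cN and 12.6cN by Lemma 6. The resistance from $E_A$ to $E_B$ is at least 13cN on $K_A$ by Lemma 8. It is at most 9.45cN on $K_B$ by Lemma 7. With two recurrent classes, Young's theorem selects the one that is cheaper to enter. □

A selection criterion for these games is a set C of payoff arrays, namely those for which it predicts $E_B$. Risk dominance, payoff dominance and p-dominance are all *semialgebraic*: they are finite Boolean combinations of polynomial inequalities. By the Tarski–Seidenberg theorem, so is any criterion obtained from such inequalities by quantifying over a fixed number of real variables, such as beliefs.

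The next result also covers sets definable in an o-minimal expansion of the real field, which allows exponentials and logarithms. I use three facts about such sets (van den Dries [1998]). Their interiors and closures are definable. A definable set with empty interior is nowhere dense. The intersections of a definable set with lines have a bounded number of components.

**Corollary 2** *Take the strategy sets of Proposition 2 for d = 1, and fix one of the rules it covers. Let C be any semialgebraic set of games, or any set of games definable in an o-minimal expansion of the real field. Then C makes the wrong prediction throughout a nonempty open set of games, for small ε and large N. The games in this open set have the two strict equilibria as their only minimal curb sets.*

**Proof:** Let $\bar C$ be the closure of the interior of C. Choose n ≥ 1 such that $\bar C$ meets every line in at most n components. Apply Proposition 2 with $K_B$ consisting of n+1 points, and $K_A$ of n points that separate them. Suppose that C is not wrong throughout any open subset of the resulting δ-balls.

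For $\theta\in K_A$, the set C then has no interior in the ball around G(θ), so $G(\theta)\notin\bar C$. For $\theta\in K_B$, the complement of C has no interior in that ball and is thus nowhere dense there, so $G(\theta)\in\bar C$. The line through the games G(θ) therefore meets $\bar C$ in at least n+1 components, a contradiction. □

In particular, restricting the routes of Section 4 to any fixed length gives a semialgebraic criterion. So the bound in Lemma 1 cannot be replaced by one that depends only on the number of strategies.

## 6 Conclusion

Under Blume's dynamic, the recurrent classes have a simple description in every game, and the transition costs have a finite description in almost every game. Yet the choice between two strict equilibria can follow any prescribed pattern on disjoint closed sets of subsidy rates, robustly and in games of one fixed size. A counterpart of risk dominance must therefore restrict the class of games by more than genericity. Corollary 1 shows that, with two players and sampling, exhaustiveness is one such restriction.

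The games constructed here are large and contain dominated strategies. The neighborhoods in Proposition 2 and the required population size depend on the prescribed sets. I have not determined the smallest size at which Corollary 2 holds, and I make no claim about the opposite order of limits.
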